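# Consistency of Predictive Factors by a Residual Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a short proof of the theorem of Kargin and Onatski that regularized estimates of the predictive factors of a functional auto-regression are consistent. The proof substitutes the model equation into the sample cross-covariance operator, so that the unstable inverse of the covariance operator acts only on a small residual. The probabilistic input is the ergodic theorem and the variance of a sum of orthogonal terms. The hypotheses are weaker than the original ones: second moments replace fourth moments, and the logarithm disappears from the condition on the regularization parameter.

## 1. Introduction

Many time series, the term structure of interest rates among them, consist of curves. A forecaster has to summarize each curve by a few numbers, and the numbers that vary most need not be those that predict best. Kargin and Onatski (2004) proposed to use the linear functionals that minimize the mean squared error of the forecast. These predictive factors extend to curves the methods of Fortier (1966) and Reinsel (1983). They are given by the eigenvectors of an operator pencil. The main theorem of Kargin and Onatski, their Theorem 3, states that a regularized sample pencil estimates them consistently.

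The original proof follows Leurgans, Moyeed and Silverman (1993). It places a regularized population pencil between the sample pencil and the true one, and compares three Rayleigh quotients. It needs convergence rates for the sample covariance operators, taken from Bosq (2000), and a uniform approximation of the quotients, for whose proof the reader is referred to Leurgans et al. The eigenvectors are then treated one at a time by induction.

Later work "whitens" the problem, that is, turns the pencil into an ordinary eigenvalue problem by means of the square root of the covariance operator. This substitution already appears, for the population pencil, in Appendix B of Kargin and Onatski (2004). Kargin and Onatski (2008) apply it to the sample and derive convergence rates.[^1] Fukumizu, Bach and Gretton (2007) prove consistency of kernel canonical correlation analysis from norm convergence of a whitened operator, with a regularization parameter that decreases more slowly than $n^{-1/3}$. Kostic et al. (2022, 2023) study the regularized reduced-rank estimator in reproducing kernel spaces, and the second paper obtains rates for bounded independent data from Bernstein inequalities. Zhao (2026) obtains rates for the ridge estimator of the auto-regressive operator under fourth moments. The usual plan in this literature, as in the original proof, is to bound separately a regularization bias and a sampling error.

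We also whiten, but we compare the whitened sample operator with a target built from the *sample* covariance operator. The difference involves only the regularization parameter and the least squares residual operator. This residual is a familiar object (see, for example, Mollenhauer, Mücke and Sullivan (2022)), and its main part is an average of orthogonal terms. As a result we need no intermediate pencil, no uniform approximation, no induction, and no rate of convergence for the sample covariance. The contribution of the paper is this comparison, together with the observation that it also bounds the estimated eigenvectors. The other tools are standard.

The result is Theorem 1. We do not study rates of convergence or the best choice of the regularization parameter.

Section 2 sets up the model, and Section 3 derives the residual identity. Section 4 defines the predictive factors, Section 5 states the theorem, and Section 6 concludes. Appendix A recalls three textbook facts, and Appendices B and C contain the proofs.

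[^1]: That article is described from memory, and we have not compared its proofs with ours line by line.

## 2. Model

Let $H$ be the real Hilbert space $L^2[0,\overline T]$. A prime denotes the adjoint, so $x'y$ is the scalar product and $xy'$ is the operator $z\mapsto (y'z)x$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert-Schmidt norm, which dominates it. All convergence of vectors and operators is in norm.

The curves $f_t\in H$ have mean zero and follow the auto-regression

$$f_{t+1}=\rho f_t+\varepsilon_{t+1},\qquad t\in\mathbb Z. \tag{A}$$

Here $\rho$ is a bounded operator. The innovations $\varepsilon_t$ are i.i.d., have mean zero and finite second moment, and are uncorrelated with the earlier curves.

We say that (A) *defines* a weakly stationary process if this process is its only weakly stationary solution.[^2] This is so, for instance, if some power of $\rho$ has norm less than 1 (Bosq (2000), Theorem 3.1). A process so defined is given by

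$$f_t=\sum_{k\ge0}\rho^k\varepsilon_{t-k}.$$

Indeed, iterating (A) shows that $\sum_k E\|\rho^k\varepsilon_{t-k}\|^2\le E\|f_t\|^2$. The series therefore converges in mean square to a stationary solution, which must be $f_t$. In particular, $\varepsilon_{t+1}$ is independent of all curves and innovations up to time $t$. Also, being a time-invariant function of an i.i.d. sequence, $\{f_t\}$ is strictly stationary and ergodic.

[^2]: Without uniqueness, a solution could have a coordinate that is random but constant in time. The variance of such a coordinate cannot be estimated from one path.

## 3. The Estimation Problem

Put $\Gamma_{11}=Ef_tf_t'$, $\Gamma_{12}=Ef_{t+1}f_t'$ and $\Gamma_{21}=\Gamma_{12}'$. The model gives $\Gamma_{12}=\rho\Gamma_{11}$. With $\bar f=n^{-1}\sum_{t=1}^n f_t$, the sample operators are[^3]

$$\hat\Gamma_{11}=\frac1n\sum_{t=1}^n f_tf_t'-\bar f\bar f',\qquad \hat\Gamma_{12}=\frac1{n-1}\sum_{t=1}^{n-1}f_{t+1}f_t'-\bar f\bar f',\qquad \hat\Gamma_{21}=\hat\Gamma_{12}'.$$

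The operator $\hat\Gamma_{11}$ is non-negative but singular. For a regularization parameter $\alpha=\alpha_n>0$, let

$$\hat\Gamma_\alpha=\hat\Gamma_{11}+\alpha I,\qquad \hat\rho=\hat\Gamma_{12}\hat\Gamma_\alpha^{-1}.$$

The difficulty is that $\|\hat\Gamma_\alpha^{-1}\|=1/\alpha$ grows without bound as $\alpha\to0$. To deal with it, introduce the **residual operator** $U=\hat\Gamma_{12}-\rho\hat\Gamma_{11}$. Then

$$\hat\Gamma_{12}=\rho\hat\Gamma_\alpha+(U-\alpha\rho). \tag{1}$$

When (1) is multiplied on the right by $\hat\Gamma_\alpha^{-1}$ or $\hat\Gamma_\alpha^{-1/2}$, the inverse cancels in the first term, however poorly $\hat\Gamma_{11}$ estimates $\Gamma_{11}$. Only the second term is amplified, and it will turn out to be of order $\alpha$.

[^3]: Kargin and Onatski (2004) display the kernels of $\Gamma_{12}$ and $\hat\Gamma_{12}$ with their arguments in opposite orders. We use the order in which $\hat\Gamma_{12}$ estimates $\Gamma_{12}$, as their proof does.

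## 4. Predictive Factors

Suppose that $\Gamma_{11}$ is positive definite, meaning that $x'\Gamma_{11}x>0$ for $x\ne0$. Consider the population and sample eigenvalue problems

$$\begin{aligned}
\Gamma_{21}\Gamma_{12}\,b_j&=\lambda_j\Gamma_{11}b_j, & b_i'\Gamma_{11}b_j&=\delta_{ij},\\
\hat\Gamma_{21}\hat\Gamma_{12}\,\hat b_j&=\hat\lambda_j\hat\Gamma_\alpha\hat b_j, & \hat b_i'\hat\Gamma_\alpha\hat b_j&=\delta_{ij}.
\end{aligned}$$

Eigenvalues are listed in decreasing order with multiplicity, and the dependence of $\hat\lambda_j$ and $\hat b_j$ on $\alpha$ is suppressed. The variables $b_j'f_t$ are the **predictive factors**. The curves $a_j=\Gamma_{12}b_j$ are their **loadings**, estimated by $\hat a_j=\hat\Gamma_{12}\hat b_j$. Kargin and Onatski show that $\sum_{j\le k}a_jb_j'f_t$ is the best linear forecast of rank $k$. This explains the names, but we will not use it.

The two problems have the same form, because $\Gamma_{12}=\rho\Gamma_{11}$ and $\hat\Gamma_{12}=\hat\rho\hat\Gamma_\alpha$. One lemma, proved in Appendix B, whitens both.

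**Lemma 1.** *Let $R$ and $S$ be bounded operators, with $S$ self-adjoint and positive definite. Put $C=RS$ and $W=RS^{1/2}$, and let $\lambda>0$. Then $b\mapsto x=S^{1/2}b$ is a bijection from the solutions of $C'Cb=\lambda Sb$ onto the solutions of $W'Wx=\lambda x$. Its inverse is $b=\lambda^{-1}R'Wx$.*

Accordingly, define

$$W=\rho\Gamma_{11}^{1/2},\qquad \hat W=\hat\rho\hat\Gamma_\alpha^{1/2},\qquad x_j=\Gamma_{11}^{1/2}b_j,\qquad \hat x_j=\hat\Gamma_\alpha^{1/2}\hat b_j.$$

The operator $W$ is compact because $\Gamma_{11}$ has finite trace, and $\hat W$ has finite rank. By Lemma 1, $\lambda_j$ and $\hat\lambda_j$ are the $j$-th eigenvalues of $W'W$ and $\hat W'\hat W$. When they are positive, $x_j$ and $\hat x_j$ are corresponding unit eigenvectors. Since $\|\hat W\hat x_j\|^2=\hat\lambda_j$, the formula for the inverse gives

$$\|\hat b_j\|\le\hat\lambda_j^{-1/2}\|\hat\rho\|\qquad\text{if }\hat\lambda_j>0. \tag{2}$$

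## 5. Consistent Estimation of Predictive Factors

We make the three assumptions of Kargin and Onatski, except that the second no longer asks for fourth moments.

**Assumption 1.** *$x'\Gamma_{11}x>0$ for every $x\neq0$.*

**Assumption 2.** *$\{f_t\}$ is a weakly stationary process defined by (A), with $E\|f_t\|^2<\infty$.*

**Assumption 3.** *The pencil $\Gamma_{21}\Gamma_{12}-\lambda\Gamma_{11}$ has no multiple eigenvalues.*

These assumptions imply that every $\lambda_j$ is positive. Otherwise $W$ would have finite rank, $\Gamma_{12}=W\Gamma_{11}^{1/2}$ would have an infinite-dimensional kernel, and zero would be a multiple eigenvalue of the pencil.

The proof of the next theorem is in Appendix C.

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold, let $\alpha\to0$, and let $\liminf_{n\to\infty} n^{1/2}\alpha>0$. Then, for every $j\ge1$,*

*i) $\hat\lambda_j\to\lambda_j$ in probability;*

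*ii) $(\hat b_j-b_j)'\Gamma_{11}(\hat b_j-b_j)\to0$ in probability, for a suitable choice of the sign of $\hat b_j$.*

**Remark:** Theorem 3 of Kargin and Onatski (2004) has the same conclusions, with the same proviso about signs. It assumes in addition that $\rho$ is Hilbert-Schmidt, that $E\|f_t\|^4<\infty$, and that $(n/\log n)^{1/2}\alpha\to\infty$. It is therefore a special case of Theorem 1.

The proof shows that $\hat W\to W$ and $\hat x_j\to x_j$ in probability. Consistency of the loadings follows at once, since $\hat a_j=\hat W\hat x_j$ and $a_j=Wx_j$.

## 6. Conclusion

The relation $\Gamma_{12}=\rho\Gamma_{11}$ holds in the sample up to an error of order $n^{-1/2}$, even when the sample operators themselves converge more slowly. Through identity (1), this makes the whitened operator $\hat W$ consistent and keeps the ridge estimator $\hat\rho$ bounded. These two properties suffice for the consistency of all the predictive factors.

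## Appendix A

We use three textbook facts.

**Fact 1 (ergodic theorem).** *If $\{Z_t\}$ is a strictly stationary ergodic sequence in a separable Hilbert space and $E\|Z_1\|<\infty$, then $n^{-1}\sum_{t=1}^nZ_t\to EZ_1$ almost surely.*

This is the vector form of Birkhoff's theorem; see Krengel (1985), Section 4.2.

**Fact 2 (square roots).** *If $S_n$ and $S$ are bounded non-negative self-adjoint operators and $S_n\to S$, then $S_n^{1/2}\to S^{1/2}$.*

To see this, approximate $\sqrt s$ uniformly by polynomials on a compact interval of $[0,\infty)$ that contains all the spectra.

**Fact 3 (eigenvalues and eigenvectors).** *Let $\Phi$ and $\hat\Phi$ be compact non-negative self-adjoint operators with decreasingly ordered eigenvalues $\lambda_j$ and $\hat\lambda_j$, and let $\eta=\|\hat\Phi-\Phi\|$. Then $|\hat\lambda_j-\lambda_j|\le\eta$. Suppose further that $\lambda_j$ is positive and simple, and let $g>0$ be its distance from the rest of the spectrum of $\Phi$. If $x_j$ and $\hat x_j$ are corresponding unit eigenvectors with $\hat x_j'x_j\ge0$, then $\|\hat x_j-x_j\|\le2\sqrt2\,\eta/g$.*

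The first bound is Weyl's inequality. For the second (compare Bosq (2000), Chapter 4), write $\hat x_j=cx_j+z$ with $z\perp x_j$. Then $g\|z\|\le\|(\Phi-\lambda_jI)\hat x_j\|\le2\eta$, and $\|\hat x_j-x_j\|^2=2(1-c)\le2(1-c^2)=2\|z\|^2$.

## Appendix B

**Proof of Lemma 1:** We have

$$C'C-\lambda S=S^{1/2}(W'W-\lambda I)S^{1/2},$$

and $S^{1/2}$ is injective. Hence $b$ solves the first equation if and only if $S^{1/2}b$ solves the second. Every solution $x$ of the second equation arises in this way, because $x=\lambda^{-1}W'Wx=S^{1/2}(\lambda^{-1}R'Wx)$. □

## Appendix C

The probabilistic part of the argument is the following lemma.

**Lemma 2.** *Under Assumption 2, $\hat\Gamma_{11}\to\Gamma_{11}$ almost surely and $\|U\|=O_P(n^{-1/2})$.*

**Proof:** Apply Fact 1 to the curves $f_t$ and to the Hilbert-Schmidt operators $f_tf_t'$, for which $\|f_tf_t'\|_2=\|f_t\|^2$. This gives $\bar f\to0$ almost surely and the first claim.

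Substituting (A) into $\hat\Gamma_{12}$, we get

$$U=\frac1{n-1}\sum_{t=1}^{n-1}\varepsilon_{t+1}f_t'\;-\;(\bar f-\rho\bar f)\bar f'\;+\;\frac\rho n\Big(\frac1{n-1}\sum_{t=1}^{n-1}f_tf_t'-f_nf_n'\Big).$$

Since $\varepsilon_{t+1}$ is centered and independent of the past, the operators $\varepsilon_{t+1}f_t'$ are martingale differences with $E\|\varepsilon_{t+1}f_t'\|_2^2=E\|\varepsilon_1\|^2E\|f_1\|^2<\infty$. They are therefore orthogonal, and the first term has expected squared Hilbert-Schmidt norm $O(1/n)$. The second term is $O_P(n^{-1/2})$, because $\bar f\to0$ and, by (A),

$$\bar f-\rho\bar f=\frac1n\Big(f_1-f_{n+1}+\sum_{t=1}^n\varepsilon_{t+1}\Big)=O_P(n^{-1/2}).$$

The third term has expected norm at most $2\|\rho\|E\|f_1\|^2/n$. □

**Proof of Theorem 1:** By Lemma 2 and the conditions on $\alpha$, we have $\|U-\alpha\rho\|=O_P(\alpha)$, and $\hat\Gamma_\alpha\to\Gamma_{11}$ almost surely. By Fact 2, $\hat\Gamma_\alpha^{1/2}\to\Gamma_{11}^{1/2}$ almost surely. Multiply (1) on the right by $\hat\Gamma_\alpha^{-1}$ and by $\hat\Gamma_\alpha^{-1/2}$. Since $\hat\Gamma_\alpha\ge\alpha I$, we obtain

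$$\hat\rho=\rho+(U-\alpha\rho)\hat\Gamma_\alpha^{-1}=O_P(1), \tag{3}$$

$$\hat W=\rho\hat\Gamma_\alpha^{1/2}+(U-\alpha\rho)\hat\Gamma_\alpha^{-1/2}=\rho\hat\Gamma_\alpha^{1/2}+O_P(\alpha^{1/2})\xrightarrow{p}W. \tag{4}$$

By (4), $\hat W'\hat W\xrightarrow{p}W'W$. Fact 3 then gives $\hat\lambda_j\xrightarrow{p}\lambda_j$, which is statement i).

Choose the sign of $\hat b_j$ so that $\hat x_j'x_j\ge0$. The eigenvalue $\lambda_j$ is positive and simple. Hence $\hat\lambda_j>\lambda_j/2$ with probability tending to one, and Fact 3 gives $\hat x_j\xrightarrow{p}x_j$. By (2) and (3), $\|\hat b_j\|=O_P(1)$. Therefore

$$\Gamma_{11}^{1/2}(\hat b_j-b_j)=(\hat x_j-x_j)+\big(\Gamma_{11}^{1/2}-\hat\Gamma_\alpha^{1/2}\big)\hat b_j\xrightarrow{p}0.$$

The squared norm of the left-hand side is $(\hat b_j-b_j)'\Gamma_{11}(\hat b_j-b_j)$, which proves statement ii). □

## References

Bosq, D. (2000). *Linear Processes in Function Spaces.* Lecture Notes in Statistics 149, Springer.

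Fortier, J. J. (1966). Simultaneous linear prediction. *Psychometrika* 31, 369–381.

Fukumizu, K., Bach, F. R. and Gretton, A. (2007). Statistical consistency of kernel canonical correlation analysis. *Journal of Machine Learning Research* 8, 361–383.

Kargin, V. and Onatski, A. (2004). Dynamics of interest rate curve by functional auto-regression. arXiv:math/0411047.

Kargin, V. and Onatski, A. (2008). Curve forecasting by functional autoregression. *Journal of Multivariate Analysis* 99, 2508–2526.

Kostic, V., Lounici, K., Novelli, P. and Pontil, M. (2023). Sharp spectral rates for Koopman operator learning. arXiv:2302.02004.

Kostic, V., Novelli, P., Maurer, A., Ciliberto, C., Rosasco, L. and Pontil, M. (2022). Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. arXiv:2205.14027.

Krengel, U. (1985). *Ergodic Theorems.* De Gruyter.

Leurgans, S. E., Moyeed, R. A. and Silverman, B. W. (1993). Canonical correlation analysis when the data are curves. *Journal of the Royal Statistical Society B* 55, 725–740.

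Mollenhauer, M., Mücke, N. and Sullivan, T. J. (2022). Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.

Reinsel, G. (1983). Some results on multivariate autoregressive index models. *Biometrika* 70, 145–156.

Zhao, Y. (2026). Functional autoregression without truncation: a continuous-regularization approach. arXiv:2604.25205.
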